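# Beyond Consistency: Sharp Total Variation Rates for Sparse Partially Linear Conditional GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generative Adversarial High-dimensional Mediation Network (GAHMN) fits the model $Y=\beta^\top V+g(X,Z)$ with an $\ell_1$-penalized conditional GAN. Its main theorem states that the generated law converges, with no rate and under a bounded density ratio. We obtain sharp rates without that condition. Let $Y$ be scalar, let $\beta\in\mathbb R^p$ be $s$-sparse and bounded in norm, and put $\tau=s\log(e(p\vee n)/s)/n$. Assume a sub-Gaussian design with a restricted eigenvalue, and noise densities with entropy rate $\rho$ whose Hellinger distance to their translates scales regularly. With structured ReLU discriminators and exact averaging over the generator noise, a global solution of the penalized logistic game has squared Hellinger error $O(\rho^2+\tau)$. Suppose further that translating the noise by $t$ costs order $|t|^\gamma$ in squared Hellinger distance and $O(|t|^\nu)$ in total variation, with $\gamma/2\le\nu\le1$. A refit on fresh data then has total variation error $O(\rho+\tau^{\nu/\gamma})$. For $p\ge n\vee4s$ and Hölder noise classes with edge exponent $\kappa\ne2$, we determine both minimax rates up to constants at every smoothness level; one rough regime uses an added sparsity constraint. In total variation the exponent of $\tau$ takes every value in $[1/2,1]$.

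## Introduction

Generative approaches to mediation analysis estimate effects by simulating outcomes from a fitted conditional law. The total variation error of that law bounds the error of every simulated probability, on average over the covariates. It is therefore natural to ask how fast this error can decrease when there are more mediators than observations.

GAHMN (Zhang et al.) combines a sparse linear term, which carries the treatment and the mediators, with a network that turns covariates and random noise into a residual. Theorem 1 of that paper states that the generated joint law converges to the true one when the penalty level is $O(\sqrt{\log p}/n)$. It gives no speed of convergence.

Experience with the Lasso suggests that the linear term should contribute $\sqrt\tau$ to the total variation error. We show that the answer depends on the noise. Consider

$$Y=\beta^\top V+\xi(X)+\varepsilon ,$$

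where $X\in[0,1]^d$ and $\xi$ is $a$-Hölder. Given $X$, the error has a $\mathrm{Beta}(\kappa,\kappa)$ density multiplied by an unknown positive $\alpha$-Hölder function of $(x,y)$. Under the design and dimension conditions of Corollary 1, and for $\kappa\neq2$, the minimax total variation risk is of exact order

$$n^{-\frac{\alpha}{2\alpha+d+1}}+n^{-\frac{\nu a}{\gamma a+d}}+\Big(\frac{s\log(ep/s)}{n}\Big)^{\nu/\gamma},\qquad \gamma=\min(\kappa,2\alpha,2),\quad \nu=\min(\kappa,\alpha,1).$$

If the density jumps at its edges ($\kappa=1$) and $\alpha\ge1$, the last term is $\tau$, the square of the Lasso rate.

Three general results lead to this formula. The first is a nonasymptotic Hellinger bound for the $\ell_1$-penalized game, valid at GAHMN's own penalty level once the discriminator pays for its complexity. The second is a faster total variation bound after one refit. The third is a lower bound that applies although the Kullback–Leibler divergences between competing laws may be infinite.

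## Benchmark Methods and Limitations

### Notations and Benchmark Methods

We observe $n$ independent copies of $(V,X,Y)\in\mathbb R^p\times[0,1]^d\times\mathbb R$, where

$$Y=\beta^{*\top}V+g^*(X,Z)\tag{1}$$

and $Z$ is independent of $(V,X)$. In the outcome block of GAHMN, $V$ collects the treatment and the mediators. Let $f^*_x$ be the density of $g^*(x,Z)$.

For a conditional density $f$, write $f_x^t(y)=f_x(y-t)$. Let $P_{\beta,f}$ be the conditional law with density $f_x^{\beta^\top v}$, and put $P^*=P_{\beta^*,f^*}$. For nonnegative functions of $y$, define

$$h(f,f')=\|\sqrt f-\sqrt{f'}\|_2,\qquad \mathrm{TV}(f,f')=\tfrac12\|f-f'\|_1 .$$

For conditional densities, $d_\infty(f,f')=\sup_xh(f_x,f'_x)$. For conditional laws, $H^2$ and $\mathrm{TV}$ denote the expectations of $h^2$ and $\mathrm{TV}$ over $(V,X)$. These are the distances between the corresponding joint laws. Both $\mathrm{TV}^2$ and the Jensen–Shannon divergence are at most $H^2$.

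Three lines of work are closest to ours.

**Adversarial learning.** Zhou et al. (2023) prove total variation consistency of a conditional sampler under a bounded density ratio. Puchkin et al. (2024) obtain Jensen–Shannon rates, optimal up to logarithms, for unconditional GANs and smooth densities bounded away from zero in fixed dimension.

**Regression and conditional densities.** Müller and van de Geer (2015) and Yu, Levine, and Cheng (2019) study the regression function in sparse partially linear models. Li, Neykov, and Balakrishnan (2022) give minimax total variation rates for smooth conditional densities, without a sparse linear term.

**Irregular errors.** Singularities of a density allow fast estimation of location (Ibragimov and Has'minskii 1981). The $\rho$-estimators of Baraud, Birgé, and Sart (2017) and Baraud and Birgé (2018) exploit this in regression. They cover unknown error densities and model selection, with Hellinger bounds that are optimal up to possible logarithms. Yi and Neykov (2024) analyze an $\ell_1$-penalized estimator for uniform errors. Wang and Gao (2026) and Compton and Schramm (2026) give Hellinger-modulus results for location and regression coefficients. Fast estimation of coefficients is thus a known phenomenon. We use it as a step toward estimating the law.

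### Limitations

**The density ratio condition.** Read as keeping the optimal discriminator away from $0$ and $1$, Assumption (A2) of GAHMN makes the fitted law absolutely continuous with respect to $P^*$. Its Assumption (A1) gives $|g^*|\le B$. Together they force $|(\hat\beta-\beta^*)^\top V+\hat G_F(X,Z)|\le B$ almost surely. If $V$ given $X$ is a nondegenerate Gaussian, this already implies $\hat\beta=\beta^*$.

**Hellinger bounds can be loose in total variation.** The inequality $\mathrm{TV}\le H$ cannot give a sparse term below $\sqrt\tau$, by Theorem 3. This applies to every method analyzed through Hellinger risk, including $\rho$-estimation.

**The penalty does not give a small model.** An $\ell_1$-penalized minimizer need not be sparse, and the densities need not be smooth in $\beta$. Neither a union bound over supports nor the usual score argument for the Lasso applies directly.

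## Methodology

### The Generator and the Discriminator

A generator is

$$G(v,x,z)=\beta^\top v+G_F(x,z),\qquad \|\beta\|_2\le R,\quad G_F\in\mathcal G,$$

where $\mathcal G$ is a class of ReLU networks. Let $f_G$ be the conditional density of $G_F(x,Z)$ with $Z$ standard normal, and put $P_G=P_{\beta,f_G}$.

Let $\Lambda$ be a class of ReLU networks of $(x,y)$, which we call heads. Let $\sigma$ be the sigmoid and $[u]_c=\max(-c,\min(u,c))$. A discriminator is

$$D(y,v,x)=\sigma\Big(\big[\ell(x,y-b^\top v)-\ell'(x,y-b'^\top v)\big]_1\Big),\qquad \ell,\ell'\in\Lambda .\tag{2}$$

Its logit is again a ReLU network. The weights $b,b'$ range over the union of the sets

$$\mathcal B_{k,m}=\{b\in2^{-m}\mathbb Z^p:\ \|b\|_0\le k,\ \|b\|_2\le2R\},\qquad k,m\ge1.$$

Their code length is $w(b)=\min\{\log|\mathcal B_{k,m}|+k+m:\ b\in\mathcal B_{k,m}\}$, so that $\sum_be^{-w(b)}\le1$.

### Minmax Loss Function

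The advantage of $D$ over a fair coin is the logistic objective plus $\log4$:

$$A_n(G,D)=\frac1n\sum_{i=1}^n\Big\{\log 2D(Y_i,V_i,X_i)+\mathbb E_Z\log2\big[1-D(G(V_i,X_i,Z),V_i,X_i)\big]\Big\}.$$

We average over $Z$, as in the training objectives (3) and (6) of GAHMN; its theory section uses one draw per observation. With $\rho$ as specified below, the estimator is

$$\hat G\in\arg\min_G\ \lambda\|\beta\|_1+\Big(\sup_D\{A_n(G,D)-\pi(D)\}\Big)_+,\qquad \pi(D)=\frac{2w(b)+2w(b')}{n}+12\rho^2.\tag{3}$$

We also study the game with no charge $\pi$:

$$\hat G\in\arg\min_G\ \lambda\|\beta\|_1+\sup_{D:\ w(b),\,w(b')\le An\tau}A_n(G,D).\tag{4}$$

Measurable minimizers are assumed to exist. They do when $\mathcal G$ is finite, by compactness and the continuity of translation in $L^1$.

### Refitting for Total Variation

Freeze $\hat\mu(v,x)=\hat\beta^\top v$, and let $A_n'$ be the advantage on $n$ new observations. Lower the clipping level from $1$ to $\rho$ and solve

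$$\tilde G_F\in\arg\min_{G_F\in\mathcal G}\ \sup_{\ell,\ell'\in\Lambda}A'_n\Big(\hat\mu+G_F,\ \sigma\big([(\ell-\ell')(x,y-\hat\mu(v,x))]_\rho\big)\Big).\tag{5}$$

Write $\tilde P$ for the law generated by $\hat\mu+\tilde G_F$.

### Discussions

**The charge.** It makes the second term of (3) vanish at a good generator, so any positive $\lambda$ forces $\|\hat\beta\|_1\le\|\beta^*\|_1$. This is the mechanism of the Dantzig selector (Candès and Tao 2007). Code-length penalties go back to Barron and Cover (1991).

**Sparse discriminators against dense generators.** Maurey's sampling argument (Pisier 1981) replaces $\hat\beta$ by a sparse lattice point, at a cost that is a small fraction of the error being tested. The discriminator then acts as a robust test between two approximate densities, in the tradition of Birgé (2006) and of $\rho$-estimation.

**The refit.** At clipping level $\rho$ the logistic loss is nearly linear, and (5) behaves like the minimum distance estimator of Yatracos (1985). Gao et al. (2019) used small discriminators in this way for robust estimation. Here the contamination to be tolerated is the error of the first stage.

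## Theoretical View

Fix $K,R\ge1$ and $\gamma_0\in(0,2]$. Constants $c,C$ depend only on these unless stated otherwise. Let $1\le s\le p$ and $\rho\in(0,1]$, and put

$$\tau=\frac{s\log(e(p\vee n)/s)}n,\qquad\delta^2=\rho^2+\tau,\qquad r_0=\tau^{1/\gamma_0}.$$

We assume $s\le n$ and $\tau\le1$ throughout.

A *gauge* is a function $\omega\ge0$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(1)=1$ and $k^{\gamma_0}\omega(t)\le\omega(kt)\le k^2\omega(t)$ for all $k\ge1$. Let $\mathcal N$ consist of $f^*$ and all the densities $f_G$.

- **(B1)**: $\|\beta^*\|_0\le s$ and $\|\beta^*\|_2\le R$.
- **(B2)**: Every unit vector $u$ has $\mathbb E\exp\{(u^\top V)^2/K^2\}\le2$. If also $\|u\|_1\le3\sqrt s$, then $\mathbb E\,\mathrm{Var}(u^\top V\mid X)\ge K^{-2}$.
- **(B3)**: Each $f\in\mathcal N$ has a gauge $\omega_f$ such that, for all $x$ and $t$,
$$K^{-1}\omega_f(|t|\wedge1)-\rho^2\le h^2(f_x,f_x^t)\le K\omega_f(|t|)+\rho^2 .$$
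- **(B4)**: Some $\bar G_F\in\mathcal G$ has a density within $\rho$ of $f^*$ in $d_\infty$. The class $\Lambda$ contains a sup-norm $\rho^2$-net $\Lambda_0$ with $\log|\Lambda_0|\le n\rho^2$. Each $f\in\mathcal N$ has a head $\ell_f\in\Lambda_0$ with $d_\infty(f,e^{\ell_f})\le\rho$.

Uniform noise has gauge $t$ and Gaussian noise has gauge $t^2$. Different members of $\mathcal N$ may have different gauges. Conditions (B3) and (B4) replace (A2)–(A5) of GAHMN. They allow jumps, poles and mismatched supports, but they are not implied by those assumptions. The proof of Corollary 1 verifies them for explicit noise classes.

The first lemma says that no discriminator beats a good generator by more than its charge.

**Lemma 1.** Assume (B1) and (B4), and let $\bar G=\beta^{*\top}v+\bar G_F$. With probability at least $1-e^{-n\rho^2}$, $A_n(\bar G,D)\le\pi(D)$ for all $D$.

The second says that an inexpensive discriminator detects any bad generator whose coefficients are nearly sparse. Put $\eta_0=\min\{1/(48K^2),1/(4R)\}$.

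**Lemma 2.** Assume (B1), (B2), (B4) and the upper inequality in (B3). The following holds with probability at least $1-3e^{-n\rho^2}$. Let $\eta\in(0,\eta_0]$ and $r\in[r_0,2R]$, and let $G$ satisfy $\|\beta_{S^c}\|_1\le2\sqrt s\,r$ for some $S$ with $|S|\le s$. Then there is a $D$ with $w(b),w(b')\le C_\eta n\tau$ and

$$H^2(P_G,P^*)\le C\big\{A_n(G,D)+\eta^{\gamma_0/2}\omega_{f_G}(r)\big\}+C_\eta\delta^2,$$

where only $C_\eta$ depends on $\eta$.

**Theorem 1.** Assume (B1)–(B4).

(a) If $\hat G$ solves (3) with $0<\lambda\le K\tau/\sqrt s$, then with probability at least $1-4e^{-n\rho^2}$,

$$H^2(P_{\hat G},P^*)\le C(\rho^2+\tau),\qquad\omega_{f^*}(\|\hat\beta-\beta^*\|_2)\le C(\rho^2+\tau).\tag{6}$$

(b) If all gauges equal $t^\gamma$ with $\gamma\in[1,2]$, the same conclusion holds for (4) with $\lambda=c_\lambda\delta^{2-2/\gamma}/\sqrt s$. Here $c_\lambda$ is a sufficiently small constant and $A$ a sufficiently large one, and $C$ may depend on both.

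(c) If the constraint $\|\beta\|_0\le s$ is added to (3), the first bound in (a) holds without the lower inequality in (B3).

Since $n\tau\ge\max(s,\log p)$, part (a) covers every positive $\lambda\le K\sqrt{\log p}/n$, which is the penalty level of GAHMN. With that choice, (3) needs no knowledge of $s$ or of the true gauge.

**Theorem 2.** In the setting of Theorem 1(a), suppose that $\omega_{f^*}(t)=t^\gamma$ and $\mathrm{TV}(f_x^*,f_x^{*t})\le K|t|^\nu$ for all $x,t$, where $\gamma/2\le\nu\le1$. With probability at least $1-6e^{-n\rho^2}$,

$$\mathrm{TV}(\tilde P,P^*)\le C\big(\rho+\tau^{\nu/\gamma}\big).$$

The terms in $\tau$ cannot be improved, even by an estimator that knows the noise density and the covariate law.

**Theorem 3.** Assume (B2), $p\ge n\vee4s$ and $n\ge n_0$, where $n_0$ is an absolute constant. Let $f$ satisfy the inequalities in (B3) with $\rho=0$. For every estimator $\check P$ there is a $\beta$ obeying (B1) such that, under $P_{\beta,f}$,

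$$\mathbb P\{H^2(\check P,P_{\beta,f})\ge c\tau\}\ge1/2 .$$

If moreover $\omega_f(t)=t^\gamma$ and $\mathrm{TV}(f_x,f_x^t)\ge K^{-1}(|t|\wedge1)^\nu$ for all $x,t$, with $0<\nu\le1$, the same holds for the event $\{\mathrm{TV}(\check P,P_{\beta,f})\ge c\tau^{\nu/\gamma}\}$.

We now specialize. Let $B_\kappa$ be the $\mathrm{Beta}(\kappa,\kappa)$ density, and fix $L\ge2$ and $d\ge1$. Let $\mathcal P$ be the class of laws $Y=\beta^\top V+\xi(X)+\varepsilon$ such that:

- $\beta$ obeys (B1);
- $\xi$ lies in the $a$-Hölder ball of radius $L$ on $[0,1]^d$;
- given $(V,X)$, the error $\varepsilon$ has density $B_\kappa(y)q(X,y)$, where $q\ge1/L$ lies in the $\alpha$-Hölder ball of radius $L$ on $[0,1]^{d+1}$.

**Corollary 1.** Let $\alpha,a,\kappa>0$ with $\kappa\ne2$, and put $\gamma=\min(\kappa,2\alpha,2)$ and $\nu=\min(\kappa,\alpha,1)$. Assume (B2), $p\ge n\vee4s$, $\tau\le1$, and that $X$ has a density with values in $[1/K,K]$. For all sufficiently large $n$,

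$$\inf_{\check P}\sup_{P\in\mathcal P}\mathbb E\,H^2(\check P,P)\asymp n^{-\frac{2\alpha}{2\alpha+d+1}}+n^{-\frac{\gamma a}{\gamma a+d}}+\tau,$$

$$\inf_{\check P}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\check P,P)\asymp n^{-\frac{\alpha}{2\alpha+d+1}}+n^{-\frac{\nu a}{\gamma a+d}}+\tau^{\nu/\gamma}.$$

The constants depend on $\alpha,a,\kappa,d,L,K,R$ only. For suitable ReLU classes, (3) attains the first rate, with the constraint $\|\beta\|_0\le s$ added only when $\alpha<1$ and $\kappa>2\alpha$. The second rate is attained by the same estimator when $\nu/\gamma=1/2$. Otherwise it is attained by a refit that freezes the fitted $\beta$ and $\xi$.

With $\bar\alpha=\alpha\wedge1$, the sparse term has three regimes.

| Edge exponent ($\kappa\neq2$) | Sparse term in total variation |
|---|---|
| $\kappa\le\bar\alpha$ | $\tau$ |
| $\bar\alpha<\kappa<2\bar\alpha$ | $\tau^{\bar\alpha/\kappa}$ |
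| $\kappa\ge2\bar\alpha$ | $\tau^{1/2}$ |

For example, take $d=a=\kappa=1$, $\alpha=2$ and $s\log(ep/s)\asymp n^{2/3}$. The total variation rate is $n^{-1/3}$, the same as if $\beta^*$ were known. The best bound available through Hellinger distance is $n^{-1/6}$.

All proofs are in the appendices.

## Conclusion

We have replaced the consistency statement for GAHMN by finite-sample bounds with matching lower bounds, under conditions that allow irregular noise. The cost of the sparse linear term in total variation is set by two moduli of the noise: one controls how well a translation can be detected, and the other how much it changes the law.

The results concern global minimizers and a scalar response, so they do not cover gradient training or the joint law of all mediators. The level $\rho$ must be supplied. In Corollary 1 we control the number of candidate networks but not their sizes. The case $\kappa=2$ is not treated there.

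## References

Arora, R.; Basu, A.; Mianjy, P.; and Mukherjee, A. 2018. Understanding deep neural networks with rectified linear units. *ICLR*.

Baraud, Y.; and Birgé, L. 2018. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46.

Baraud, Y.; Birgé, L.; and Sart, M. 2017. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207.

Barron, A. R.; and Cover, T. M. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.

Birgé, L. 2006. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 42.

Candès, E.; and Tao, T. 2007. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35.

Compton, S.; and Schramm, T. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

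Gao, C.; Liu, J.; Yao, Y.; and Zhu, W. 2019. Robust estimation and generative adversarial nets. *ICLR*.

Ibragimov, I. A.; and Has'minskii, R. Z. 1981. *Statistical Estimation: Asymptotic Theory*. Springer.

Kolmogorov, A. N.; and Tikhomirov, V. M. 1961. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *AMS Translations, Series 2*, 17.

Li, M.; Neykov, M.; and Balakrishnan, S. 2022. Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics*, 16.

Massart, P. 2007. *Concentration Inequalities and Model Selection*. Springer.

Müller, P.; and van de Geer, S. 2015. The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, 42.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Puchkin, N.; Samsonov, S.; Belomestny, D.; Moulines, E.; and Naumov, A. 2024. Rates of convergence for density estimation with generative adversarial networks. *Journal of Machine Learning Research*, 25.

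Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wang, Q.; and Gao, C. 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.

Yi, Y.; and Neykov, M. 2024. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30.

Yu, Z.; Levine, M.; and Cheng, G. 2019. Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli*, 25.

Zhang, J.; Lin, Y.; Zhang, R.; Song, X.; and Ning, H. GAHMN: A generative approach for high-dimensional mediation analysis.

Zhou, X.; Jiao, Y.; Liu, J.; and Huang, J. 2023. A deep generative approach to conditional sampling. *Journal of the American Statistical Association*, 118.

## Appendix A: Auxiliary Lemmas

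Every gauge is continuous and increasing. For $0<k\le1$ and $r>0$ it satisfies

$$k^2\omega(r)\le\omega(kr)\le k^{\gamma_0}\omega(r),\qquad\omega(|t|)\le\omega(r)(1+t^2/r^2),\qquad\omega(r_0)\le\tau.\tag{7}$$

Condition (B2) gives $\mathbb E(u^\top V)^2\le K^2$ and $\mathbb E(u^\top V)^4\le2K^4$ for unit vectors $u$.

**Lemma A1 (rounding).** Assume (B2) and $\max_jn^{-1}\sum_iV_{ij}^2\le3K^2$. Let $\eta,r,\beta,S$ be as in Lemma 2. There is a $b$ with $w(b)\le C_\eta n\tau$ such that the sample mean and the expectation of $((b-\beta)^\top V)^2$ are both at most $36K^2\eta r^2$.

*Proof.* Choose $\zeta=2^{-m}$ in $(\eta r/(2\sqrt s),\,\eta r/\sqrt s]$. Since $\eta r\le1/2$, we have $m\ge1$. Round the coordinates of $\beta$ independently to neighboring points of $\zeta\mathbb Z$, so that $\mathbb Eb=\beta$. Then $\mathrm{Var}(b_j)\le\zeta\min(\zeta,|\beta_j|)$ and $\mathbb P(b_j\ne0)\le|\beta_j|/\zeta$. Hence

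$$\sum_j\mathrm{Var}(b_j)\le s\zeta^2+2\zeta\sqrt s\,r\le3\eta r^2,\qquad\mathbb E\|b\|_0\le5s/\eta .$$

By independence, the sample mean of $((b-\beta)^\top V)^2$ has expectation at most $9K^2\eta r^2$ over the rounding. Markov's inequality, used three times, gives a realization for which this sample mean is at most $36K^2\eta r^2$ and

$$\|b-\beta\|_2^2\le12\eta r^2\le R^2,\qquad\|b\|_0\le k:=\lceil20s/\eta\rceil .$$

The population bound follows from (B2), and $b\in\mathcal B_{k,m}$.

It remains to count. The number of points of $\mathbb Z^k$ with $\ell_1$ norm at most $N$ is at most $(2e(1+N/k))^k$. Taking $N=2R\sqrt k\,2^m$ gives

$$\log|\mathcal B_{k,m}|\le k\log(ep/s)+k\log\{2e(1+4R/(\eta r))\}.$$

Finally, $m\le\log_2(2\sqrt s/(\eta r))$ and $\log(1/r)\le\gamma_0^{-1}\log(n/s)$, because $\tau\ge s/n$. Thus $w(b)\le C_\eta n\tau$. ∎

**Lemma A2 (identification).** Assume (B2). Let $\Delta=\beta-\beta'$ satisfy $\|\Delta\|_1\le3\sqrt s\|\Delta\|_2$ and $\|\Delta\|_2\le2R$. If $f$ obeys the lower inequality in (B3), then for every $f'$,

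$$H^2(P_{\beta,f},P_{\beta',f'})\ge c\,\omega_f(\|\Delta\|_2)-\rho^2 .$$

If $\mathrm{TV}(f_x,f_x^t)\ge K^{-1}(|t|\wedge1)^\nu$ with $\nu\le1$, then $\mathrm{TV}(P_{\beta,f},P_{\beta',f'})\ge c\|\Delta\|_2^\nu$.

*Proof.* Let $V'$ be a copy of $V$ that is conditionally independent of $V$ given $X$, and put $U=\Delta^\top(V-V')$. The squared distance in question equals $\mathbb Eh^2(f_X^{\Delta^\top V},f'_X)$. The triangle inequality through $f'_X$ gives

$$4H^2\ge\mathbb Eh^2(f_X,f_X^U),\qquad 2\,\mathrm{TV}\ge\mathbb E\,\mathrm{TV}(f_X,f_X^U).$$

We have $\mathbb EU^2\ge2K^{-2}\|\Delta\|_2^2$ and $\mathbb EU^4\le32K^4\|\Delta\|_2^4$. By the Paley–Zygmund inequality, $|U|\ge\|\Delta\|_2/K$ with probability at least $1/(32K^8)$. On that event $|U|\wedge1\ge\|\Delta\|_2/(2KR)$. Both claims follow, the first by (7). ∎

**Lemma A3 (a separating logit).** Let $f_1,f_2$ be densities and $f_1',f_2'$ positive integrable functions. Put $u=[\log(f_1'/f_2')]_1$ and $E^2=h^2(f_1,f_1')+h^2(f_2,f_2')$. Then

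$$\int f_1\Big\{\log2\sigma(u)-\frac{u^2}{20}\Big\}+\int f_2\log2\sigma(-u)\ \ge\ \frac1{40}h^2(f_1',f_2')-41E^2 .$$

*Proof.* We have $\log2\sigma(u)=u/2-\log\cosh(u/2)\ge u/2-u^2/8$. So the left side is at least

$$J(f_1,f_2)=\int f_1\Big(\frac u2-\frac{7u^2}{40}\Big)+\int f_2\Big(-\frac u2-\frac{u^2}8\Big).$$

Put $N^2=\int(f_1'+f_2')u^2$. The identity $(f_1'-f_2')/(f_1'+f_2')=\tanh\{\frac12\log(f_1'/f_2')\}$ and the bound $\tanh(1/2)>0.46$ give

$$0.46|u|\le\frac{|f_1'-f_2'|}{f_1'+f_2'}\le|u| .$$

The lower bound yields $J(f_1',f_2')\ge(0.23-0.175)N^2\ge N^2/20$. The upper bound yields $h^2(f_1',f_2')\le\int(f_1'-f_2')^2/(f_1'+f_2')\le N^2$.

Both brackets in $J$ are at most $|u|\le1$ in absolute value. Also,

$$|f_j-f_j'|\le2\sqrt{f_j'}\,\big|\sqrt{f_j}-\sqrt{f_j'}\big|+\big(\sqrt{f_j}-\sqrt{f_j'}\big)^2 .$$

By Cauchy–Schwarz, $J(f_1,f_2)\ge N^2/20-2EN-E^2\ge N^2/40-41E^2$. ∎

## Appendix B: Proofs of the Upper Bounds

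Let $\mathcal D_0$ be the countable family of discriminators (2) with heads in $\Lambda_0$, indexed by $(b,b',\ell,\ell')$. Put $W(D)=w(b)+w(b')+3n\rho^2$. Then

$$\sum_{D\in\mathcal D_0}e^{-W(D)}\le e^{-n\rho^2}.\tag{8}$$

### Proof of Lemma 1

Fix $D$ and $(v,x)$. Let $f_1,f_2$ be the true density of the response and its density under $\bar G$, so that $h^2=h^2(f_1,f_2)\le\rho^2$. By Jensen's inequality, the exponential of half a summand of $A_n$ has conditional mean at most

$$\int f_1\sqrt{2D}\cdot\int f_2\sqrt{2(1-D)}\ \le\ \frac14\Big(\int\sqrt{2(f_1^2+f_2^2)}\Big)^2 .$$

The last step uses the arithmetic–geometric mean inequality and pointwise Cauchy–Schwarz. Moreover,

$$\sqrt{2(f_1^2+f_2^2)}-(f_1+f_2)\le\frac{(f_1-f_2)^2}{2(f_1+f_2)}\le(\sqrt{f_1}-\sqrt{f_2})^2 .$$

The conditional mean is therefore at most $(1+h^2/2)^2\le e^{\rho^2}$, and $\mathbb Ee^{nA_n(\bar G,D)/2}\le e^{n\rho^2}$.

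By Markov's inequality and (8), with probability at least $1-e^{-n\rho^2}$ every $D\in\mathcal D_0$ satisfies

$$A_n(\bar G,D)\le2\rho^2+2W(D)/n=\pi(D)-4\rho^2 .$$

Replacing general heads by their neighbors in $\Lambda_0$ changes the logit by at most $2\rho^2$. Since $\log\sigma$ is 1-Lipschitz, this changes $A_n$ by at most $4\rho^2$. ∎

### Proof of Lemma 2

We use three events, each of probability at least $1-e^{-n\rho^2}$.

*The design.* By (B2), Markov's inequality and $\log p\le n\tau\le n$, the column bound in Lemma A1 fails with probability at most $p\,2^ne^{-3n}\le e^{-n}$.

*The real observations.* For $D\in\mathcal D_0$, let $u_i$ be the logit at observation $i$ and $T_i=\log2\sigma(u_i)$. Then $|T_i|\le|u_i|\le1$. Write $\mathbb E_i$ for expectation given $(V_i,X_i)$. From $e^t\le1+t+t^2$ for $|t|\le1$ we obtain

$$\mathbb E_ie^{-T_i/20}\le\exp\{-\mathbb E_i(T_i-u_i^2/20)/20\}.$$

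By Markov's inequality and (8), simultaneously over $\mathcal D_0$,

$$\sum_iT_i\ge\sum_i\mathbb E_i(T_i-u_i^2/20)-20W(D).\tag{9}$$

*Passage to the population.* For $D\in\mathcal D_0$, let $P',Q'$ have the unnormalized densities $e^{\ell(x,y-b^\top v)}$ and $e^{\ell'(x,y-b'^\top v)}$. Put $\chi_i=\min\{h^2(P'_{V_i,X_i},Q'_{V_i,X_i}),16\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb Ee^{-\chi_i/16}\le e^{-\mathbb E\chi_1/32}$. So, simultaneously over $\mathcal D_0$,

$$\sum_i\chi_i\ge\frac n2\,\mathbb E\chi_1-16W(D).\tag{10}$$

Work on the intersection of these events, and take $G,\eta,r$ as in the statement. Let $b$ round $\beta^*$ at radius $r_0$ and let $b'$ round $\beta$ at radius $r$, using Lemma A1. Take $\ell=\ell_{f^*}$ and $\ell'=\ell_{f_G}$. Then $W(D)/n\le C_\eta\delta^2$. The truncation in $\chi_i$ is inactive, because $h(P'_{v,x},Q'_{v,x})\le\sqrt2+2\rho<4$.

By (B3) and (B4),

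$$h^2\big((P_G)_{v,x},Q'_{v,x}\big)\le2K\omega_{f_G}(|(b'-\beta)^\top v|)+4\rho^2 .$$

By Lemma A1 and (7), the sample mean and the expectation of the right side are at most

$$4K\omega_{f_G}(6K\sqrt\eta\,r)+4\rho^2\le C\eta^{\gamma_0/2}\omega_{f_G}(r)+4\rho^2 .$$

The same argument bounds both means of $h^2(P^*_{v,x},P'_{v,x})$ by $C\tau+4\rho^2$.

Put $\bar E^2=\eta^{\gamma_0/2}\omega_{f_G}(r)+\delta^2$. Apply (9), then Lemma A3 at each design point, then (10). This gives

$$A_n(G,D)\ge\tfrac1{80}H^2(P',Q')-C\bar E^2-C_\eta\delta^2 .$$

The triangle inequality gives $H^2(P_G,P^*)\le3H^2(P',Q')+C\bar E^2$. Combining the two bounds proves the lemma. ∎

### Proof of Theorem 1

Work on the events of Lemmas 1 and 2. Put $\Delta=\hat\beta-\beta^*$, $S=\mathrm{supp}(\beta^*)$, $H=H(P_{\hat G},P^*)$ and $\hat\omega=\omega_{f_{\hat G}}$.

**(a)** At $\bar G$, the objective (3) equals $\lambda\|\beta^*\|_1\le KR\tau$. Therefore

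$$\|\hat\beta\|_1\le\|\beta^*\|_1,\qquad A_n(\hat G,D)\le\pi(D)+KR\tau\quad\text{for all }D.\tag{11}$$

The first inequality gives $\|\hat\beta_{S^c}\|_1\le\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$, and so $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$.

Take $r=\max(\|\Delta\|_2,r_0)$. Lemma A2 with $f=f_{\hat G}$, together with (7), gives $\hat\omega(r)\le C(H^2+\delta^2)$. Lemma 2 and (11) then yield

$$H^2\le C\eta^{\gamma_0/2}H^2+C_\eta\delta^2 .$$

Fix $\eta$ so that $C\eta^{\gamma_0/2}\le1/2$. This proves the first bound in (6). Lemma A2 with $f=f^*$ proves the second.

**(b)** For large $A$ the class in (4) contains $D\equiv1/2$, so the supremum is nonnegative. By Lemma 1,

$$\lambda\|\hat\beta\|_1+\sup_DA_n(\hat G,D)\le\lambda\|\beta^*\|_1+C_A\delta^2,\qquad C_A=4A+12 .$$

Take $c_\lambda\le1$ and put $r_1=C_A\delta^{2/\gamma}/c_\lambda\ge r_0$. If $r_1>2R$, then $\delta$ is bounded below and (6) is trivial. Otherwise put $r=\max(\|\Delta\|_2,r_1)$. The last display gives

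$$\|\hat\beta_{S^c}\|_1\le2\sqrt s\,r,\qquad\sup_DA_n(\hat G,D)\le C_A\delta^2+\lambda\sqrt s\,r\le C_A\delta^2+c_\lambda r^\gamma .$$

The final step uses $r\ge\delta^{2/\gamma}$ and $\gamma\ge1$.

If $\|\Delta\|_2\ge r_1$, then $\|\Delta\|_1\le3\sqrt s\|\Delta\|_2$ and Lemma A2 applies. So in either case $r^\gamma\le C(H^2+\rho^2)+r_1^\gamma$. When $A\ge C_\eta$, the discriminator of Lemma 2 is admissible, and

$$H^2\le C(c_\lambda+\eta^{\gamma_0/2})H^2+C_{\eta,A,c_\lambda}\delta^2 .$$

Choose $\eta$ and $c_\lambda$ small, and then $A\ge C_\eta$. This bounds $H^2$, and hence $r^\gamma$, by a constant multiple of $\delta^2$.

**(c)** The generator $\bar G$ remains feasible, so (11) holds. Apply Lemma 2 with $\eta=\eta_0$, $r=r_0$ and the support of $\hat\beta$ as the index set. ∎

### Proof of Theorem 2

We prove a statement that is also needed for Corollary 1.

**Lemma B1 (refitting).** Suppose $Y=\mu^*(V,X)+\varepsilon$, where $\varepsilon$ has density $f^*_X$ given $(V,X)$, and assume (B4). For a fixed function $\hat\mu$, put

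$$e_0=\mathbb E\,\mathrm{TV}\big(f_X^*,f_X^{*\,(\hat\mu-\mu^*)(V,X)}\big).$$

With probability at least $1-2e^{-n\rho^2}$, the solution of (5) satisfies $\mathrm{TV}(\tilde P,P^*)\le C(\rho+e_0)$.

*Proof.* Put $\hat\varepsilon_i=Y_i-\hat\mu(V_i,X_i)$ and $\psi=[(\ell-\ell')/\rho]_1$, so that the logit in (5) is $\rho\psi$. Since $|\log2\sigma(u)-u/2|\le u^2/8$, the quantity $2A_n'/\rho$ is within $\rho/2$ of

$$\frac1n\sum_i\Big\{\psi(X_i,\hat\varepsilon_i)-\int\psi(X_i,y)\,(f_G)_{X_i}(y)\,dy\Big\}.$$

Replacing $\ell,\ell'$ by their neighbors in $\Lambda_0$ changes $\psi$ by at most $2\rho$. For $f\in\mathcal N$, (B4) gives $\|f_x-e^{\ell_f(x,\cdot)}\|_1\le3\rho$ and $\int e^{\ell_f}dy\le4$. After also replacing $f_G$ by $e^{\ell_{f_G}}$, at most $e^{3n\rho^2}$ averages remain, each with summands in $[-5,5]$.

By Hoeffding's inequality, all these averages are within $15\rho$ of their means with probability at least $1-2e^{-n\rho^2}$. The law of $(X,\hat\varepsilon)$ is within $e_0$ of that of $(X,\varepsilon)$ in total variation. Hence, uniformly over $G_F,\ell,\ell'$,

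$$\Big|\frac2\rho A_n'-\mathbb E\int\psi\,(f^*-f_G)\,dy\Big|\le C(\rho+e_0).$$

For $\bar G_F$ the expectation is at most $2\rho$, whatever $\psi$ is. By optimality, it is at most $C(\rho+e_0)$ for $\tilde G_F$ and every $\psi$.

Let $\tilde f$ be the density of $\tilde G_F$, and choose $\ell=\ell_{f^*}$ and $\ell'=\ell_{\tilde f}$. Considering separately the cases $|\ell-\ell'|\ge\rho$ and $|\ell-\ell'|<\rho$ gives

$$\psi\,(e^\ell-e^{\ell'})\ge|e^\ell-e^{\ell'}|-\tfrac\rho2(e^\ell+e^{\ell'}).$$

Thus $\int\psi(f^*-\tilde f)\,dy\ge\|f_x^*-\tilde f_x\|_1-16\rho$, and so $\mathbb E\,\mathrm{TV}(f_X^*,\tilde f_X)\le C(\rho+e_0)$. Restoring the two shifts adds at most $e_0$. ∎

To prove Theorem 2, condition on the first sample. On the event of Theorem 1(a),

$$e_0\le K\,\mathbb E|\Delta^\top V|^\nu\le C\|\Delta\|_2^\nu\le C(\rho^2+\tau)^{\nu/\gamma}\le C(\rho+\tau^{\nu/\gamma}),$$

where the last step uses $2\nu/\gamma\ge1$. Now apply Lemma B1. ∎

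## Appendix C: Proof of the Lower Bound

We use the following form of Fano's inequality. Suppose $M\ge16$ laws are pairwise at distance at least $2\epsilon$ in some metric, and the mutual information between a uniform index and the sample is at most $\frac14\log M$. Then every estimator has error at least $\epsilon$ with probability at least $1/2$ under one of these laws.

The next lemma bounds the information without comparing two translates in Kullback–Leibler divergence.

**Lemma C1.** Let $\varepsilon$ have a density $f$ with $h^2(f,f^t)\le K\omega(|t|)$ for a gauge $\omega$. Let $U$ be independent of $\varepsilon$ and take finitely many values. For every $r>0$,

$$I(U;U+\varepsilon)\le C\,\omega(r)\,\mathbb E\,4^{|U|/r}.$$

*Proof.* We use two facts. First, $h^2$ is jointly convex. So two mixtures of translates of $f$, whose shifts differ by at most $t$, are within $K\omega(t)$ in $h^2$.

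Second, let an input $J$ produce an output with density $f_J$, and let $\bar f=\sum_j\pi_jf_j$ for positive weights $\pi_j$ summing to one. The mutual information is at most $\mathbb E\,\mathrm{KL}(f_J\|\bar f)$. Since $f_j\le\bar f/\pi_j$,

$$\mathrm{KL}(f_j\|\bar f)\le\int\frac{(f_j-\bar f)^2}{\bar f}\le\frac4{\pi_j}h^2(f_j,\bar f).\tag{12}$$

Put $Y=U+\varepsilon$ and $J=\lfloor U/r\rfloor$. Let $f_j$ be the density of $Y$ given $J=j$, with $f_j=f^{jr}$ if that value is not attained. Take $\pi_j=2^{-|j|}/3$. Then

$$h^2(f_j,\bar f)\le K\sum_k\pi_k\,\omega\big((|j|+|k|+1)r\big)\le C(1+|j|)^2\omega(r).$$

By (12), $I(J;Y)\le C\omega(r)\,\mathbb E\,2^{|J|}(1+|J|)^2\le C\omega(r)\,\mathbb E\,4^{|U|/r}$.

Let $J_1,J_2,\dots$ be the binary digits of $U/r-J$. Together with $J$, finitely many of them determine $U$. Given $J,J_1,\dots,J_{i-1}$, the variable $U$ lies in an interval of length $2^{1-i}r$. Using (12) with two equal weights,

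$$I(J_i;Y\mid J,J_1,\dots,J_{i-1})\le4K\omega(2^{1-i}r)\le4K2^{(1-i)\gamma_0}\omega(r).$$

These terms are summable, and the chain rule completes the proof. ∎

### Proof of Theorem 3

For $s\le p/4$, Lemma 4.10 of Massart (2007) provides $M$ vectors $\theta\in\{0,1\}^p$, each with $s$ ones, with pairwise Hamming distances above $s/2$ and $\log M\ge0.233\,s\log(p/s)$. Since $p\ge n$, this gives $\log M\ge0.1\,n\tau\ge0.1\log n$. Hence $M\ge16$ for $n\ge n_0$.

Choose $r\le1$ with $\omega_f(r)=c_1\tau$, and put $\beta_\theta=r\theta/\sqrt s$. Let $\theta$ be uniform. Given $(V,X)$, the response depends on $\theta$ only through $U=\beta_\theta^\top V$. By (B2), $\mathbb E\,4^{|U|/r}\le C$. Apply Lemma C1 conditionally on $(V,X)$. As the observations are independent given $\theta$, the total information is at most $Cc_1n\tau$. This is at most $\frac14\log M$ for small $c_1$.

The differences $\beta_\theta-\beta_{\theta'}$ are $2s$-sparse and have norm at least $r/\sqrt2$. By Lemma A2 with $\rho=0$, the laws are separated by $c\,\omega_f(r)$ in $H^2$. Under the additional hypothesis they are separated by $cr^\nu$ in total variation. Fano's inequality gives both claims. ∎

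## Appendix D: Proof of Corollary 1

Constants may now depend on the parameters listed in the corollary, and we take $\gamma_0=\gamma$. Call $f_x=B_\kappa\,q(x,\cdot)$ a *shape*.

### Translates of a Shape

Let $|t|\le1/8$, and let $z$ denote the distance from $y$ to the nearest endpoint of $[0,1]$. The region $z\le2|t|$ has mass $O(|t|^\kappa)$ under $B_\kappa$ and under $B_\kappa^t$. Inside $(0,1)$,

$$|(\sqrt{B_\kappa})'|\le Cz^{(\kappa-3)/2},\qquad|B_\kappa'|\le C|\kappa-1|z^{\kappa-2}.$$

Integrating over $z>2|t|$ and using $\kappa\ne2$ gives $h^2(B_\kappa,B_\kappa^t)\le C|t|^{\kappa\wedge2}$ and $\mathrm{TV}(B_\kappa,B_\kappa^t)\le C|t|^{\kappa\wedge1}$.

Extend $q(x,\cdot)$ by constants outside $[0,1]$. Both $q$ and $\sqrt q$ are bounded and $\bar\alpha$-Hölder. Hence every shape satisfies, for all $t$,

$$h^2(f_x,f_x^t)\le C(|t|\wedge1)^\gamma,\qquad\mathrm{TV}(f_x,f_x^t)\le C(|t|\wedge1)^\nu.\tag{13}$$

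For the reverse bounds, note that $f_x^t$ puts mass at least $c(|t|\wedge1)^\kappa$ outside $[0,1]$. So any two shapes satisfy

$$\min\{h^2(f_x^t,f_x'),\ \mathrm{TV}(f_x^t,f_x')\}\ge c(|t|\wedge1)^\kappa.\tag{14}$$

Comparing means also gives

$$h(f_x,f_x^t)\ge\mathrm{TV}(f_x,f_x^t)\ge(|t|\wedge1)/3.\tag{15}$$

Thus every shape has gauge $t^\gamma$ when $\alpha\ge1$ or $\kappa\le2\alpha$.

For all parameter values there is a shape $f^\circ$ for which both bounds in (13) are sharp. If $\alpha\ge1$, take $q=1$. If $\alpha<1$, take $q=1+c\Psi$, where

$$\Psi(y)=\sum_{j\ge2}2^{-j\alpha}\sin(2^{j+1}\pi y).$$

This Weierstrass function is $\alpha$-Hölder and has period $1/4$. It is odd about $1/2$, so $B_\kappa q$ is a density.

For $0<|t|\le1/8$, choose $j\ge2$ with $2^j|t|\in(1/4,1/2]$. The Fourier coefficient of $\Psi-\Psi^t$ at frequency $2^j$ shows that

$$\int_{1/4}^{1/2}|\Psi-\Psi^t|\ge\tfrac14\,2^{-j\alpha}|\sin(2^j\pi t)|\ge c|t|^\alpha .$$

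Since $B_\kappa$ is positive and Lipschitz on $[1/8,5/8]$, we get $\mathrm{TV}(f^\circ,f^{\circ t})\ge c|t|^\alpha-C|t|$. Combining this with (15) gives $\mathrm{TV}(f^\circ,f^{\circ t})\ge c(|t|\wedge1)^\alpha$ for all $t$. Together with (14) and $h\ge\mathrm{TV}$, this proves sharpness.

### Realization by ReLU Networks

**Lemma D1.** Let $x\mapsto\sqrt{f_x}$ be continuous from $[0,1]^d$ to $L^2(\mathbb R)$, and let $\epsilon>0$. There are ReLU networks $\ell(x,y)$ and $G_F(x,z)$, with $z$ scalar, such that $e^\ell$ and the density of $G_F(x,Z)$ are within $\epsilon$ of $f$ in $d_\infty$.

*Proof.* Every continuous piecewise affine function with finitely many pieces is a ReLU network (Arora et al. 2018). It suffices to construct such functions.

The set $\{\sqrt{f_x}\}$ is compact in $L^2$. Mollifying and cutting off in $y$ therefore gives a continuous $\varphi(x,y)\ge0$ that vanishes for $|y|\ge T$ and is arbitrarily close to $\sqrt{f_x}$ in $L^2$, uniformly in $x$. Put $f'=(\varphi+\epsilon'e^{-|y|})^2$ with $\epsilon'$ small. The function $\log f'+2|y|$ is continuous, and it is constant for $|y|\ge T$. Approximate it uniformly by a piecewise affine function of $(x,[y]_T)$ and subtract $2|y|$. This gives $\ell$.

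Normalize $f'$ to a positive continuous density $\bar f$. Let $\Gamma(x,\cdot)$ be the increasing map that carries the normal density $\phi$ to $\bar f_x$. Both $\Gamma$ and $\partial_z\Gamma=\phi/\bar f_x(\Gamma)$ are jointly continuous.

Let $G_F$ interpolate $\Gamma$ on the Kuhn triangulation of a grid in $[0,1]^d\times[-N,N]$, and continue it with slope one in $z$. Each simplex has an edge parallel to the $z$-axis, so $\partial_zG_F$ is a positive difference quotient of $\Gamma$. As the mesh shrinks, $G_F\to\Gamma$ and $\partial_zG_F\to\partial_z\Gamma$ uniformly on the box.

By a change of variables, the $L^1$ distance between the generated density and $\bar f_x$ equals

$$\int\big|\phi(z)-\bar f_x(G_F(x,z))\,\partial_zG_F(x,z)\big|\,dz .$$

The part over $[-N,N]$ tends to zero uniformly in $x$. Both terms integrate to one, so the remainder is at most $2\mathbb P(|Z|>N)+o(1)$. Take $N$ large and use $h^2\le\|\cdot\|_1$. ∎

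### Upper Bounds

An $\alpha$-Hölder ball in dimension $k$ has sup-norm entropy $O(\epsilon^{-k/\alpha})$ (Kolmogorov and Tikhomirov 1961). By (13), the noise densities with parameters $(\xi,q)$ and $(\xi',q')$ are within

$$C\|\xi-\xi'\|_\infty^{\gamma/2}+C\|q-q'\|_\infty$$

of each other in $d_\infty$. For a large constant $C_1$, put

$$\rho_1=C_1n^{-\frac\alpha{2\alpha+d+1}},\qquad\rho_2=C_1n^{-\frac{\gamma a}{2(\gamma a+d)}},\qquad\rho=\rho_1+\rho_2 .$$

Choose a $(\rho_1/10)$-net of shapes in $d_\infty$ with log-cardinality at most $n\rho_1^2$. Choose a sup-norm $(c\rho_2)^{2/\gamma}$-net of locations with log-cardinality at most $n\rho_2^2$, where $c$ is small enough that this changes $d_\infty$ by at most $\rho_2/10$. We may take the locations $\xi_j$ to be ReLU networks.

For each shape in the net, Lemma D1 with $\epsilon=\rho_1/10$ gives a generator $G_k$ and a head $\ell_k$. Define

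$$\mathcal G=\{\xi_j(x)+G_k(x,z)\},\qquad\Lambda=\Lambda_0=\{\ell_k(x,y-\xi_j(x))\}.$$

The triangle inequality gives (B4) and the upper inequality in (B3). It also gives the lower inequality when $\alpha\ge1$ or $\kappa\le2\alpha$. Theorem 1(a), or Theorem 1(c) in the remaining case, yields $H^2\le C(\rho_1^2+\rho_2^2+\tau)$.

If $\kappa\ge2\bar\alpha$, then $\nu/\gamma=1/2$, and $\mathrm{TV}\le H$ gives the total variation bound.

If $\kappa<2\bar\alpha$, then $\gamma=\kappa\ge\nu$. Split the sample in half, which affects only constants. On the first half, fit (3) and freeze $\hat\mu=\hat\beta^\top v+\xi_{\hat\jmath}(x)$. Let $\mu^*=\beta^{*\top}v+\xi(x)$. The fitted density of $G_{\hat k}(x,Z)$ is within $\rho_1$ of a shape, so (14) gives

$$\mathbb E(|\hat\mu-\mu^*|\wedge1)^\gamma\le C(H^2+\rho_1^2)\le C\delta^2 .$$

By (13) and Jensen's inequality, $e_0\le C\delta^{2\nu/\gamma}$. Apply Lemma B1 on the second half, with generators $G_k$, heads $\ell_k$ and clipping level $\rho_1$. This gives

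$$\mathrm{TV}(\tilde P,P^*)\le C\big(\rho_1+\delta^{2\nu/\gamma}\big)\le C\big(\rho_1+\rho_2^{2\nu/\gamma}+\tau^{\nu/\gamma}\big).$$

The losses are bounded and the exceptional probabilities are $o(1/n)$. The bounds therefore hold in expectation.

### Lower Bounds

It suffices to obtain each of the three terms on a subfamily. The terms in $\tau$ follow from Theorem 3 with $f=f^\circ$.

For the other two terms, set $\beta=0$. We use the Varshamov–Gilbert bound: for $N\ge8$ there are at least $2^{N/8}$ vectors in $\{0,1\}^N$ with pairwise Hamming distances at least $N/8$ (Tsybakov 2009, Lemma 2.9).

*The location.* Fix the shape $f^\circ$. Let $\xi_\theta=c_1\zeta^a\sum_k\theta_k\chi_k$, where the $\chi_k$ are $N\asymp\zeta^{-d}$ disjoint copies of a smooth bump of height one, rescaled to width $\zeta$. For small $c_1$, these functions lie in the Hölder ball.

Lemma C1 with $r=c_1\zeta^a$ bounds the information in the sample by $Cnr^\gamma$. Take $\zeta\asymp n^{-1/(\gamma a+d)}$ and $c_1$ small, so that Fano's condition holds. Any two locations differ by at least $r/2$ on a set of probability at least $c$. The laws are therefore separated by $cr^\gamma$ in $H^2$ and by $cr^\nu$ in total variation. This gives the middle terms.

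*The shape.* Set $\xi=0$ and

$$q_\theta=1+c_1\zeta^\alpha B_\kappa(y)^{-1}\sum_k\theta_k\chi_k(x,y).$$

Here the $\chi_k$ are $N\asymp\zeta^{-(d+1)}$ disjoint rescaled copies of a nonzero smooth bump, supported in $[0,1]^d\times[1/4,3/4]$, with $\int\chi_k(x,y)\,dy=0$ for every $x$. For small $c_1$, these define shapes in the class.

The chi-square divergence from the law with $q=1$ is at most $Cc_1^2\zeta^{2\alpha}$, so the information is at most $Cc_1^2n\zeta^{2\alpha}$. The laws are separated by $cc_1\zeta^\alpha$ in total variation, and hence in $H$. Taking $\zeta\asymp n^{-1/(2\alpha+d+1)}$ and $c_1$ small, Fano's inequality gives the first terms. ∎
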